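# The exact rate of Gaussian approximation for quantile curves estimated by smoothed stochastic gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the Brownian-bridge approximation for $p$ quantile curves estimated by averaged, smoothed stochastic gradient descent (SGD) with learning rate of order $k^{-\beta}$. Chen, Keilbar and Wu proved that it is valid for $\log p=o(n^{1/9})$ at their best choice of $\beta$. Under the same assumption, we show that the worst-case Kolmogorov error has exact order
$$\min\Big\{1,\ (\log p)^{1/2}\big(n^{1/2-\beta}+n^{-(1-\beta)/2}\big)+n^{-\beta/4}\log p\Big\},\qquad p\ge2 .$$
The bounds match up to constants, except that a factor $\log n$ remains when $\beta=2/3$ and $p$ is below a fixed power of $n$. The largest admissible dimension is therefore $\log p=o(n^{1/5})$, reached at $\beta=4/5$. For a single curve, or for independent coordinates, a strong approximation improves the rate from $n^{-1/6}$ to $n^{-1/4}$ up to logarithms.

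## 1 Introduction

Recursive quantile estimates are useful when many data streams are monitored and the observations cannot be kept. Chen, Keilbar and Wu (2025), henceforth CKW, proposed a smoothed SGD recursion whose output is monotone in the quantile level. Their main result, Theorem 4.2, compares the largest studentized error of the averaged estimate with a maximum of Brownian bridges. It bounds the Kolmogorov distance by a multiple of
$$L^{7/6}n^{-1/6}+L^{3/2}n^{-r}+L^{s+1/2}n^{-1/2},\qquad r=\min\{\beta-\tfrac12,\tfrac{1-\beta}2\}, \tag{1.1}$$
where $L=\log(np)$ and $s$ depends on $\beta$. At best this gives the rate $n^{-1/6}$ and the range $\log p=o(n^{1/9})$.

The dominant term in (1.1) is the second one, which comes from the recursion. It is unaffected by better central limit theorems for independent sums, including the sharp one of Chernozhukov, Chetverikov, Kato and Koike (2026). We show that it overstates the effect of the dimension, and we determine the correct order in $n$ and $p$ jointly. The exponent $r$ turns out to be optimal when the coordinates may be arbitrarily dependent. It can be improved when they are independent.

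For smooth losses in fixed dimension, Sheshukova et al. (2025) obtained the rate $n^{1/2-\beta}+n^{\beta-1}$, and Belomestny, Naumov and Samsonov (2026) proved it sharp. Their conditions exclude the quantile loss. Cai, Yang and Zhang (2026) give bounds over convex sets for finite-dimensional nonsmooth stochastic approximation. At a single quantile level, Li, Lei and Wu (2026) expand the bias of SGD, and Wei, Li, Wang and Wu (2026) construct Gaussian couplings for quantile regression with a constant learning rate $\gamma$. The latter contain an error $\gamma^{1/4}$ caused by the dependence of the score on the iterate. We prove that the corresponding error is unavoidable in our problem in general, and we remove it for independent coordinates.

The paper makes three contributions. The first is an upper bound that enlarges the admissible dimension for every $\beta$. The second is a matching lower bound. The third is a coupling of the whole estimated curve with a Brownian bridge at rate $n^{-1/4}$.

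Section 2 describes the setting, and Section 3 gives a tail bound and a weighted Bahadur representation. Section 4 contains the exact rate, Section 5 treats independent coordinates, and Section 6 concludes. The proofs follow in the Supplementary Material.

*Notation.* We take $n\ge3$ and write
$$L=\log(np),\qquad \lambda=\log(ep),\qquad \epsilon=n^{\beta-1},\qquad \omega=L^{1/2}n^{-\beta/4}.$$
The Kolmogorov distance is $\mathsf K(S,S')=\sup_u|\mathbb P(S\le u)-\mathbb P(S'\le u)|$. Constants $c,C>0$, and those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\beta,a,c_\gamma,c_y,\tau_0,\tau_1,c_f,c_L,M$ below.

## 2 The Smoothed SGD Recursion

Let $(X_{1,k},\dots,X_{p,k})$, $k\ge1$, be i.i.d. vectors. Coordinate $i$ has distribution function $F_i$ and quantile function $Q_i$. Fix $0<\tau_0<\tau_1<1$, $a\ge1$, and $\gamma_k=c_\gamma k^{-\beta}$ with $1/2<\beta<1$. Let $g_k$ be the distribution function of the uniform law on $[-a\gamma_k,a\gamma_k]$. From starting values $Y_{i,1}(\tau)=y_i$ with $|y_i|\le c_y$, the estimate of CKW is
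$$Y_{i,k+1}(\tau)=Y_{i,k}(\tau)+\gamma_k\{\tau-g_k(Y_{i,k}(\tau)-X_{i,k+1})\},\qquad \bar Y_{i,n}(\tau)=\frac1n\sum_{k=1}^nY_{i,k}(\tau).$$
We keep their assumption.

**Assumption 1.** Each $F_i$ has a differentiable density $f_i$ with $|f_i|_\infty+|f_i'|_\infty\le c_f$. For all $i$ and $\tau\in[\tau_0,\tau_1]$, we have $d_i(\tau):=f_i(Q_i(\tau))\ge c_L>0$ and $|Q_i(\tau)|\le M$.

Put $\xi^\diamond_{i,k}(\tau)=\tau-\mathbf 1\{X_{i,k}\le Q_i(\tau)\}$. Let $\mathcal B_1,\dots,\mathcal B_p$ be jointly Gaussian Brownian bridges with the same covariances as $(\xi^\diamond_{i,1}(\tau))_{i,\tau}$. With $W_i(\tau)=n^{1/2}d_i(\tau)\{\bar Y_{i,n}(\tau)-Q_i(\tau)\}$, define
$$T_n=\max_i\sup_{\tau_0\le\tau\le\tau_1}|W_i(\tau)|,\qquad T=\max_i\sup_{\tau_0\le\tau\le\tau_1}|\mathcal B_i(\tau)|.$$
The quantity bounded by (1.1) is $\mathsf K(T_n,T)$. Let $\mathcal T$ be the equispaced grid of $n^2+1$ points in $[\tau_0,\tau_1]$. We write $\|\cdot\|$ for the largest absolute value over $i\le p$ and $\tau\in\mathcal T$.

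## 3 Tail Bound and Weighted Bahadur Representation

**Proposition 3.1.** *Under Assumption 1, for $k\ge C$, $\gamma_k^{1/2}\le t\le1$ and $\tau\in[\tau_0,\tau_1]$,*
$$\mathbb P\big(|Y_{i,k}(\tau)-Q_i(\tau)|>2t\big)\le2k\exp(-ck^\beta t^2).$$

The Gaussian branch of Theorem 3.2 in CKW has an additional term $\exp(-ck^{2(1-\beta)})$ when $\beta>2/3$, which is too large for the dimensions considered here.

Next we linearize, keeping the finite-sample weights of Polyak and Juditsky (1992). Let
$$\Pi_{k,j}=\prod_{l=k}^{j-1}(1-d\gamma_l),\quad w_k(d)=d\gamma_k\sum_{j=k+1}^n\Pi_{k+1,j},\quad \Lambda_i(\tau)=n^{-1/2}\sum_{k=1}^nw_k(d_i(\tau))\,\xi^\diamond_{i,k+1}(\tau).$$

**Proposition 3.2 (Weighted Bahadur representation).** *Suppose that Assumption 1 holds and*
$$L\le2n^{\min\{1-\beta,\,\beta/4\}}. \tag{3.1}$$
*Then $\|W-\Lambda\|\lesssim n^{1/2-\beta}+\omega$ with probability at least $1-C/n$.*

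The summands of $\Lambda$ are independent. The term $n^{1/2-\beta}$ carries no factor depending on $p$.

## 4 The Exact Rate of Gaussian Approximation

**Theorem 4.1.** *Under Assumption 1,*
$$\mathsf K(T_n,T)\lesssim\lambda^{1/2}n^{-r}+(\lambda L)^{1/2}n^{-\beta/4}.$$

For the converse, take $y_i=0$. Let $\mathsf K^*_{n,p}$ be the supremum of $\mathsf K(T_n,T)$ over all laws on $\mathbb R^p$ that satisfy Assumption 1 with given constants, and put
$$R_{n,p}=\lambda^{1/2}n^{-r}+\lambda n^{-\beta/4}.$$

**Theorem 4.2.** *Let $c_f$, $M$ and $1/c_L$ be sufficiently large, depending only on $\tau_0,\tau_1$. There are constants $C_0,n_0$ such that the following holds for $n\ge n_0$ and $p\ge2$. If $\beta\ne2/3$ or $p\ge n^{C_0}$, then*
$$\mathsf K^*_{n,p}\asymp\min\{1,R_{n,p}\}.$$
*In the remaining case, $n^{-1/6}\lesssim\mathsf K^*_{n,p}\lesssim n^{-1/6}\log n$.*

The following criterion is immediate.

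**Corollary 4.3.** *In the setting of Theorem 4.2, $\mathsf K^*_{n,p_n}\to0$ if and only if*
$$\log p_n=o(n^{v(\beta)}),\qquad v(\beta)=\min\{2\beta-1,\ \beta/4,\ 1-\beta\}.$$
*The maximum of $v$ is $v(4/5)=1/5$.*

**Remark 1 (Admissible dimension).** The exponent given by (1.1) is $2r/3$, whereas $v(\beta)\ge r$. For $\beta=2/3$ it rises from $1/9$ to $1/6$, and for $\beta=4/5$ from $1/15$ to $1/5$. The barrier $1/5$ is due to the algorithm: for bounded independent summands with variances bounded below, $\log p=o(n^{1/3})$ suffices (Chernozhukov et al., 2026).

**Remark 2 (Sources of error).** The term $n^{1/2-\beta}$ is a bias caused by the curvature of $F_i$. The term $n^{-(1-\beta)/2}$ arises because coordinates with different densities weight the last $n^\beta$ observations differently. The term $\lambda n^{-\beta/4}$ arises because the iterates fluctuate on the scale $n^{-\beta/2}$ and so average the copula over that scale. All three lower bounds use strongly dependent coordinates.

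## 5 Strong Approximation for Independent Coordinates

**Theorem 5.1.** *Suppose that Assumption 1 holds, $\beta\ge2/3$, and the $p\ge1$ coordinates are independent. Put*
$$\Delta_n=n^{1/2-\beta}+L^{1/2}n^{\beta-1}+L(\log n)^2n^{-1/4}.$$
*Then $\mathsf K(T_n,T)\lesssim\lambda^{1/2}\Delta_n$. Under (3.1), the data and independent Brownian bridges can be defined on one probability space so that*
$$\mathbb P\Big(\max_i\sup_{\tau_0\le\tau\le\tau_1}|W_i(\tau)-\mathcal B_i(\tau)|>C\Delta_n\Big)\le C/n .$$

For $\beta=3/4$ and polynomial $p$, the rate is $n^{-1/4}$ up to logarithms. This is the best exponent available for smooth scalar SGD with the limiting variance. The proof uses monotonicity: $\tau\mapsto F_i(Y_{i,k}(\tau))$ extends to a distribution function, so the scores form an empirical process with a predictable sampling law.

## 6 Conclusion

We have found the worst-case accuracy of the Brownian-bridge approximation for smoothed SGD and the exact range of dimensions in which it is valid. In the worst case, $\beta=2/3$ is best for polynomial $p$, while $\beta=4/5$ allows the largest dimension. Two questions remain open. One is the logarithmic gap in the last case of Theorem 4.2. The other is the exact rate for independent coordinates, since we do not claim that Theorem 5.1 is sharp for the two-sided statistic $T_n$.

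## References

- Belomestny, D., Naumov, A. and Samsonov, S. (2026). Lower bounds on inference complexity for Polyak–Ruppert averaged stochastic gradient descent. arXiv:2611.01155.
- Cai, Z.-J., Yang, J.-C. and Zhang, Z.-S. (2026). Improved Berry–Esseen bounds for multivariate nonlinear statistics in convex distance. arXiv:2610.10022.
- Chen, L., Keilbar, G. and Wu, W. B. (2025). Online simultaneous inference for quantiles via smoothed stochastic gradient descent. arXiv:2505.13299.
- Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45.
- Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. *Ann. Statist.* 50.
- Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.
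- Kiefer, J. (1972). Skorohod embedding of multivariate RV's, and the sample DF. *Z. Wahrsch. verw. Gebiete* 24.
- Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. verw. Gebiete* 32.
- Li, X., Lei, Q. and Wu, W. B. (2026). Directional bias in quantile SGD and score-inversion inference under dependence. arXiv:2611.28367.
- Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Lecture Notes in Math.* 1807.
- Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30.
- Sheshukova, M., Samsonov, S., Belomestny, D., Moulines, E., Shao, Q.-M., Zhang, Z.-S. and Naumov, A. (2025). Gaussian approximation and multiplier bootstrap for stochastic gradient descent. arXiv:2502.06719.
- Shorack, G. R. and Wellner, J. A. (1986). *Empirical Processes with Applications to Statistics.* Wiley.
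- Wei, Z., Li, J., Wang, L. and Wu, W. B. (2026). Finite-sample distribution theory and efficient large-scale inference for online quantile regression. arXiv:2610.05869.

# Supplementary Material

## A Proofs for Results in Section 3

### A.1 Preliminaries

Except in Section A.2, $n$ is large and (3.1) is in force. An estimate holds *whp* if it holds simultaneously for all coordinates, levels and times under consideration, outside an event of probability $O(1/n)$. There are always at most $Cpn^4$ such parameter values, so an individual failure probability $O(e^{-5L})$ suffices.

We use Freedman's inequality in this form: a martingale with bounded increments, whose predictable variance is at most $v$ whp, is $O((vL)^{1/2}+L)$ whp.

We drop $i$ and $\tau$ when they are fixed. Conditional moments at step $k$ are taken given the data up to time $k$. Put $e_k=Y_k-Q$, $G_k(y)=\mathbb Eg_k(y-X)$ and
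$$Z_{k+1}=\tau-g_k(Y_k-X_{k+1}),\quad \xi_{k+1}=Z_{k+1}-\tau+G_k(Y_k),\quad \rho_k=de_k+\tau-G_k(Y_k).$$
The $\xi_{k+1}$ are martingale differences bounded by one, and
$$e_{k+1}=e_k+\gamma_kZ_{k+1}=(1-d\gamma_k)e_k+\gamma_k(\xi_{k+1}+\rho_k). \tag{A.1}$$
Note that $G_k(y)$ is the average of $F$ over $[y-a\gamma_k,y+a\gamma_k]$. Assumption 1 gives
$$|G_k-F|_\infty\lesssim\gamma_k,\qquad|e_k|\lesssim k^{1-\beta},\qquad|\rho_k|\lesssim\gamma_k+\min\{e_k^2,|e_k|\}. \tag{A.2}$$
Since $f\ge c_L/2$ within distance $c_L/(2c_f)$ of $Q$, there is a constant $\kappa\in(0,1]$ with
$$\pm\{F(Q\pm y)-\tau\}\ge2\kappa(y\wedge1),\qquad y\ge0. \tag{A.3}$$

The update is nondecreasing and $1$-Lipschitz in $Y_k$. Hence, as in CKW, $0\le Y_k(t)-Y_k(s)\le(t-s)\sum_{j<k}\gamma_j$ for $s<t$. The functions $Q$ and $d$ are Lipschitz on $[\tau_0,\tau_1]$, so $W_i$ is $Cn$-Lipschitz. Also, for $\ell\ge n^{-2}$, any $m$ Brownian bridges oscillate by at most $C\{\ell\log(nm)\}^{1/2}$ over intervals of length $\ell$, with probability at least $1-1/n$. Therefore
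$$|T_n-\|W\||\lesssim1/n,\qquad|T-\|\mathcal B\||\lesssim L^{1/2}/n\quad\text{whp}. \tag{A.4}$$

### A.2 Proof of Proposition 3.1

We apply the last-exit argument of CKW to a moving barrier. Let $j_0=\lceil\delta k\rceil$ and
$$t_{j_0}=Cj_0^{1-\beta}\ge1\vee|e_{j_0}|,\qquad t_{j+1}=\max\{t,\ t_j-\kappa\gamma_j(t_j\wedge1)\}.$$
For a small constant $\delta<1/4$, the barrier is at most one by time $k/2$. It then decays geometrically, so $t_k\le\max\{t,\exp(-ck^{1-\beta})\}=t$ for large $k$.

Put $u_j=e_j-t_j$. Then $u_{j_0}\le0$ and $u_{j+1}-u_j\le2\gamma_{j_0}\le t/2$. If $u_j>0$, then (A.2) and (A.3) give, for large $k$,
$$u_{j+1}-u_j\le\gamma_j\{\xi_{j+1}-\kappa(t_j\wedge1)+C\gamma_j\}\le\gamma_j(\xi_{j+1}-\kappa t/2).$$
Suppose $e_k>2t$, and let $j-1$ be the last time before $k$ at which $u$ is nonpositive. Then
$$\sum_{l=j}^{k-1}\gamma_l(\xi_{l+1}-\kappa t/2)\ge t/2 .$$
For fixed $j$, multiply this sum by $\kappa t/\gamma_{j_0}$. By Hoeffding's lemma, the exponential of the product has mean at most one. The displayed event thus has probability at most $\exp\{-\kappa t^2/(2\gamma_{j_0})\}$. Sum over $j$, and treat the lower tail symmetrically. ∎

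### A.3 Two auxiliary lemmas

Fix $\eta\in(0,1)$ and let $k_0=\lceil CL^{1/\beta}\rceil$, with $C$ large depending on $\eta$. By Proposition 3.1, whp,
$$|e_k|\le C'(L\gamma_k)^{1/2}\le\eta,\qquad k_0\le k\le n+1. \tag{A.5}$$
Condition (3.1) gives
$$k_0\lesssim n^{1/4},\qquad L\lesssim k_0^{2-\beta}\lesssim L^{1/2}n^{1/2-3\beta/8}. \tag{A.6}$$
We write $\sum'$ for the sum over $k_0\le k\le n$. The first lemma is a high-probability form of the usual telescoping inequality for gradient methods.

**Lemma A.1.** *Let $D_{k+1}=D_k+\gamma_k\zeta_{k+1}$ be adapted, with $|\zeta_{k+1}|\le1$ and $|D_{k_0}|\le2$ whp. Let $\mu_k$ and $v_k$ be the first and second conditional moments of $\zeta_{k+1}$. For fixed $\theta>0$, whp,*
$$-{\sum}'D_k\mu_k\le\theta{\sum}'D_k^2+{\sum}'\gamma_kv_k+C_\theta L .$$

*Proof.* Expand $D_{k+1}^2$, divide by $\gamma_k$ and sum by parts. Since $\gamma_k^{-1}-\gamma_{k-1}^{-1}\to0$ and $k_0\to\infty$,
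$$-2{\sum}'D_k\mu_k\le D_{k_0}^2/\gamma_{k_0}+\theta{\sum}'D_k^2+2{\sum}'D_k(\zeta_{k+1}-\mu_k)+{\sum}'\gamma_k\zeta_{k+1}^2 .$$
The first term is $O(L)$. The exponential supermartingale from Hoeffding's lemma bounds the third term by $\theta\sum'D_k^2+C_\theta L$ whp. The supermartingale based on $e^x\le1+2x$, $0\le x\le1$, bounds the last term by $2\sum'\gamma_kv_k+CL$ whp. ∎

For $D_k=e_k$, (A.3) and (A.5) give $-e_k\mu_k\ge2\kappa e_k^2-C\gamma_k$. Taking $\theta=\kappa$ and using $L\lesssim n^{1-\beta}$, we obtain, whp,
$${\sum}'e_k^2\lesssim n^{1-\beta},\qquad{\sum}'|e_k|\lesssim n^{1-\beta/2}. \tag{A.7}$$

**Lemma A.2.** *Let $b_k=k^{\beta-1}+\exp\{-c(n-k)n^{-\beta}\}$, so that $b_k\le2$ and $\sum_{k\le n}b_k\lesssim n\epsilon$. Uniformly in $d\in[c_L,c_f]$,*
$$w_k=1-\Pi_{k+1,n+1}+O(k^{\beta-1}),\qquad|w_k-1|+|\partial_dw_k|\lesssim b_k,\qquad\sum_{k<n}|w_{k+1}-w_k|\lesssim\log n .$$

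*Proof.* Telescoping gives
$$w_k-1=-\Pi_{k+1,n+1}+d\sum_{j=k+1}^n(\gamma_k-\gamma_j)\Pi_{k+1,j}.$$
Allow complex $d$ within distance $c_L/2$ of $[c_L,c_f]$, and put $s_j=j^{1-\beta}-k^{1-\beta}$. As $\sum\gamma_l^2<\infty$, we have $|\Pi_{k+1,j}|\lesssim e^{-cs_j}$. Moreover $\gamma_k-\gamma_j\lesssim\gamma_jk^{\beta-1}(1+s_j)^{\beta/(1-\beta)}$. Comparison with an integral shows that the sum is $O(k^{\beta-1})$. Since $s_n\ge(1-\beta)(n-k)n^{-\beta}$, we get $|w_k-1|\lesssim b_k$, and Cauchy's estimate bounds the derivative.

Finally, $w_k=(\gamma_k/\gamma_{k+1})\{w_{k+1}+d\gamma_{k+1}(1-w_{k+1})\}$. Hence $|w_{k+1}-w_k|\lesssim k^{-1}+\gamma_{k+1}b_{k+1}$, which sums to $O(\log n)$. ∎

### A.4 Proof of Proposition 3.2

Solving (A.1) and averaging gives $W=n^{-1/2}\sum_{k\le n}w_k(\xi_{k+1}+\rho_k)+O(n^{-1/2})$. By (A.2), $\sum_{k<k_0}|\rho_k|\lesssim k_0^{2-\beta}$. So (A.6) yields
$$W=n^{-1/2}\sum_{k\le n}w_k\xi_{k+1}+n^{-1/2}{\sum}'w_k\rho_k+O(L^{1/2}n^{-3\beta/8}). \tag{A.8}$$
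The second term is $O(n^{1/2-\beta})$ whp by (A.7). The martingale difference $\xi_{k+1}-\xi_{k+1}^\diamond$ has conditional variance $O(\min\{1,|e_k|+\gamma_k\})$. These variances sum to $O(n^{1-\beta/2})$ whp. By Freedman's inequality, the first term in (A.8) is $\Lambda+O(\omega)$ whp. ∎

## B Proofs for Results in Section 4

### B.1 Gaussian maxima

Let $T^{(m)}$ denote $T$ for $m$ independent bridges. Let $\phi$ and $\bar\Phi$ be the standard normal density and tail function.

**Lemma B.1.** *(i) Let $S$ be the largest absolute coordinate of a centered Gaussian vector with variances at least $c$, and suppose $\mathbb ES^2\lesssim\lambda$. For $u\ge0$ and $t>0$,*
$$\mathbb P(u<S\le u+t)\lesssim t\lambda^{1/2},\qquad\mathbb P(u<S\le(1+t)u)\lesssim t\lambda .$$
*Both bounds hold for $\|\mathcal B\|$ and for $T$.*

*(ii) There is $u_m>0$ such that $\mathbb P(u_m-t<T^{(m)}\le u_m)\gtrsim\min\{1,t\log^{1/2}(em)\}$ for all $t>0$.*

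*Proof.* (i) We follow Nazarov (2003). In standard Gaussian space, $\{S\le u\}$ is a polyhedron whose facets lie in hyperplanes at distances $u/\sigma_j$, where the $\sigma_j$ are standard deviations. Let $\pi_j$ be the standard Gaussian measure of facet $j$ within its hyperplane. The density of $S$ at $u$ is $\sum_j\sigma_j^{-1}\phi(u/\sigma_j)\pi_j$.

The prisms erected outward on the facets are disjoint and have measures $\bar\Phi(u/\sigma_j)\pi_j$. Since $\phi(z)\le(1+z)\bar\Phi(z)$, the density is at most $C(1+u)\mathbb P(S>u)$. By Markov's inequality this is $O(\min\{\lambda^{1/2},\lambda/u\})$, which gives both bounds. Finally, $\mathbb P(T>u)\le2pe^{-2u^2}$ gives $\mathbb ET^2\lesssim\lambda$, and we pass to $T$ along refining grids.

(ii) Choose $u_m$ and $z\asymp\log^{1/2}(em)$ with $\mathbb P(T^{(1)}>u_m)=1/(4m)=\bar\Phi(z)$. For $t\le z$, the Gaussian isoperimetric inequality gives
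$$\mathbb P(T^{(1)}>u_m-t)\ge\bar\Phi(z-t)\ge(1+tz)/(4m).$$
By independence, the probability in (ii) is at least $\frac34(1-e^{-tz/4})$. Monotonicity covers $t>z$. ∎

### B.2 Proof of Theorem 4.1

We may assume that the claimed bound is at most one and that $n$ is large. Then (3.1) holds.

Let $\mathcal B^w_i(\tau)=n^{-1/2}\sum_{k\le n}w_k(d_i(\tau))\mathcal B_i^{(k)}(\tau)$, where the $\mathcal B^{(k)}$ are independent copies of $\mathcal B$. This process has the covariance of $\Lambda$. We use Theorem 2.1 of Chernozhukov et al. (2022): for $n$ independent centered vectors in $\mathbb R^N$, with entries bounded by $C$ and average coordinate variances at least $c$, the normalized sum and its Gaussian analogue differ by $O(\{\log^5(Nn)/n\}^{1/4})$ uniformly over rectangles. Since $L^3\lesssim\lambda^3+\log^3n\lesssim\lambda^2n^{1-\beta}$,
$$\mathsf K(\|\Lambda\|,\|\mathcal B^w\|)\lesssim(L^5/n)^{1/4}\lesssim\lambda^{1/2}\omega. \tag{B.1}$$

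To compare $\mathcal B^w$ with $\mathcal B$, we use that the weights depend on $(i,\tau)$ only through the scalar $d_i(\tau)$. Write $n^{-1/2}(w_k(d))_{k\le n}=\sigma(d)\mathbf v(d)$ with $\mathbf v(d)$ a unit vector. Lemma A.2 gives
$$\sigma(d)=1+O(\epsilon),\qquad|\mathbf v(d)-\mathbf v(d')|^2\lesssim\epsilon(d-d')^2 .$$
Put $\tilde{\mathcal B}_i(\tau)=\mathcal B^w_i(\tau)/\sigma(d_i(\tau))$. Index the variables and their negatives by $\alpha=(i,\tau,\pm)$, and let $\varphi_\alpha=d_i(\tau)/c_f\in[0,1]$. Each covariance of $\tilde{\mathcal B}$ is that of $\mathcal B$ multiplied by $1-|\mathbf v(d)-\mathbf v(d')|^2/2$. With $s^2=C\epsilon$, it follows that
$$|\mathrm{Cov}(\tilde{\mathcal B}_\alpha,\tilde{\mathcal B}_{\alpha'})-\mathrm{Cov}(\mathcal B_\alpha,\mathcal B_{\alpha'})|\le s^2\{1-\cos(\varphi_\alpha-\varphi_{\alpha'})\}.$$

Let $N=(N_1,N_2)$ be an independent standard Gaussian vector, and let $(\mathcal X,\mathcal X')$ be $(\mathcal B,\tilde{\mathcal B})$ in either order. The families
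$$\mathcal X_\alpha+sN_1\qquad\text{and}\qquad\mathcal X'_\alpha+s(N_1\cos\varphi_\alpha+N_2\sin\varphi_\alpha)$$
have equal variances, and the first has the larger covariances. Slepian's lemma gives
$$\mathbb P(\|\mathcal X\|+sN_1\le u)\ge\mathbb P(\|\mathcal X'\|+s|N|\le u)\quad\text{for all }u.$$
In particular $\mathbb E\|\tilde{\mathcal B}\|\lesssim\lambda^{1/2}$. By Gaussian concentration, Lemma B.1(i) applies to $\|\tilde{\mathcal B}\|$ and $\|\mathcal B^w\|$. Conditioning on $N$ and using that lemma, we obtain
$$\mathsf K(\|\tilde{\mathcal B}\|,\|\mathcal B\|)\lesssim(\lambda\epsilon)^{1/2},\qquad\mathsf K(\|\mathcal B^w\|,\|\tilde{\mathcal B}\|)\lesssim\lambda\epsilon .$$
Proposition 3.2, (A.4), (B.1) and Lemma B.1(i) now give
$$\mathsf K(T_n,\|\tilde{\mathcal B}\|)\lesssim\lambda^{1/2}(n^{1/2-\beta}+\omega)+\lambda\epsilon,\qquad\mathsf K(\|\mathcal B\|,T)\lesssim\lambda^{1/2}\omega. \tag{B.2}$$
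Since $\lambda\epsilon\lesssim(\lambda\epsilon)^{1/2}$, the triangle inequality completes the proof. ∎

### B.3 An occupation bound

The next lemma is proved by a discrete version of Tanaka's formula.

**Lemma B.2.** *Fix $\delta\in(0,1)$ and let $J$ be a deterministic interval of length $h=\delta n^{-\beta/2}$. For $n\ge n_0(\delta)$, whp, $\#\{k\le n:Y_k\in J\}\le C\delta n$, where $C$ does not depend on $\delta$.*

*Proof.* Take a convex $C^1$ function $\psi$ with $\psi(Q)=0$, $|\psi'|\le2h$, and $\psi''=1$ within distance $h$ of $J$. All sums below run over $\delta n\le k\le n$, where $\gamma_k\le h$. Taylor's formula and convexity give
$$\frac{\gamma_n}2\sum Z_{k+1}^2\mathbf 1\{Y_k\in J\}\le\sum\frac{\psi(Y_{k+1})-\psi(Y_k)}{\gamma_k}-\sum\psi'(Y_k)Z_{k+1}.$$
By summation by parts and (A.5), the first sum on the right is $O(L^{1/2})=o(n^{1-\beta})$. By (A.7) and Azuma's inequality, the second is $O(hn^{1-\beta/2}+h(nL)^{1/2})=O(\delta n^{1-\beta})$.

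Finally, $|Z_{k+1}|\ge\min\{\tau_0,1-\tau_1\}$ unless $|Y_k-X_{k+1}|<a\gamma_k$. By Freedman's inequality, this exception occurs $O(n^{1-\beta})$ times whp. ∎

### B.4 Proof of Theorem 4.2

The upper bounds follow from Theorem 4.1, because $L\le\lambda+\log n$, and $r<\beta/4$ unless $\beta=2/3$.

For the lower bounds, note that $\mathsf K^*=\mathsf K^*_{n,p}$ is nondecreasing in $p$, since coordinates may be duplicated. Let $F_0$ have a smooth, compactly supported density, with $F_0(y)=y$ on $[\eta,1-\eta]$. Put $F_+=F_0^2$ and $F_-=1-(1-F_0)^2$. Choose $\eta$ so small that the quantiles of these three laws at levels in $[\tau_0,\tau_1]$ lie in $[3\eta,1-3\eta]$, and use this $\eta$ in (A.5). We only need the marginals $F_0$, $F_\pm$ and $F_0(\cdot/2)$, which satisfy Assumption 1.

We first prove two claims for suitable constants $C_0,C_1\ge1$, under the condition $R_{n,p}\le\delta_0$ with $\delta_0$ small. This condition implies (3.1).

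**Claim 1.** *If $p\ge2$ and $n^{-r}\ge C_1\omega$, then $\mathsf K^*\gtrsim\lambda^{1/2}n^{-r}$.*

Take $m=\lfloor p/2\rfloor$ independent pairs of coordinates, each pair being the quantile transforms of one uniform variable. The two members of a pair share $\xi^\diamond$ and $\mathcal B$, so $T=T^{(m)}$.

*Case $\beta\le2/3$.* Use the marginals $F_+$ and $F_-$. By (A.5), for $k\ge k_0$ we have $\rho_k=\mp(e_k^2+a^2\gamma_k^2/3)$ under $F_\pm$. Also $w_k\ge0$ for $k\ge k_0$, and $w_k\ge1/2$ for $n/4\le k\le3n/4$. By Lemma B.2, at least $n/4$ of the latter indices have $|e_k|\ge cn^{-\beta/2}$. So the second term of (A.8) is at most $-cn^{-r}$ under $F_+$ and at least $cn^{-r}$ under $F_-$.

Let $\Lambda^0$ be $\Lambda$ with unit weights. By Hoeffding's inequality and Lemma A.2, $\|\Lambda-\Lambda^0\|\lesssim(L\epsilon)^{1/2}\le\omega$ whp. As $\Lambda^0$ is common to both members of a pair, one of the two biases has the same sign as $\Lambda^0$. Hence $T_n\ge\|\Lambda^0\|+cn^{-r}-C\omega$ whp. As in (B.1), $\mathsf K(\|\Lambda^0\|,T)\lesssim\lambda^{1/2}\omega$. For large $C_1$, Lemma B.1(ii) gives
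$$\mathbb P(T\le u_m)-\mathbb P(T_n\le u_m)\ge c\lambda^{1/2}n^{-r}-C\lambda^{1/2}\omega\gtrsim\lambda^{1/2}n^{-r}.$$

*Case $\beta>2/3$.* Use pairs $(X,2X)$ with $X\sim F_0$, so that $d=1$ and $d=1/2$. For $1\le(n-k)\gamma_n\le2$, Lemma A.2 gives $w_k(d)=1-e^{-d(n-k)\gamma_n}+o(1)$. The number of these indices is of order $n\epsilon$. So the angle $2\theta$ between $\mathbf v(1)$ and $\mathbf v(1/2)$ satisfies $\theta\asymp\epsilon^{1/2}$.

The two components of $\tilde{\mathcal B}$ in pair $l$ can be written as $B_l\cos\theta\pm B_l'\sin\theta$, with independent bridges $B_l,B_l'$. Evaluating at the point where $\|B\|$ is attained,
$$\|\tilde{\mathcal B}\|/\cos\theta=\max_{l,\tau}\{|B_l(\tau)|+|B_l'(\tau)|\tan\theta\}\ge\|B\|+c\epsilon^{1/2}|N_1|,$$
where $N_1$ is standard normal and independent of $B$. Here $\cos\theta=1-O(\epsilon)$ and $n^{1/2-\beta}\le\omega$. By (B.2) and both parts of Lemma B.1,
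$$\mathbb P(T\le u_m)-\mathbb P(T_n\le u_m)\ge c(\lambda\epsilon)^{1/2}-C(\lambda^{1/2}\omega+\lambda\epsilon).$$
Since $\epsilon^{1/2}=n^{-r}$, the claim follows for large $C_1$ and small $\delta_0$.

**Claim 2.** *If $p\ge n^{C_0}$, then $\mathsf K^*\gtrsim\lambda n^{-\beta/4}$.*

We choose a small $\delta>0$ first, then $\delta_0$, and then $n$ large. Until the last display of this claim, constants do not depend on $\delta$. Put
$$h=\delta^2n^{-\beta/2},\quad\ell=\delta^{-1}n^{-\beta/2},\quad m=\lceil p^{\delta^4}\rceil,\quad q=\lfloor p^{1/2}\rfloor,\quad C_0=\delta^{-4},\quad\Delta=(h\lambda)^{1/2}/10 .$$
The intervals $[\tau_0+\nu\ell,\tau_0+\nu\ell+h]$, $\nu=0,1,\dots$, that lie in $[\tau_0,\tau_1]$ are called *cells*. Define a block of coordinates $X_0,\dots,X_q$ as follows. Draw $X_0\sim F_0$. If it falls in a cell, draw $X_1,\dots,X_q$ independently and uniformly from that cell. Otherwise set them all equal to $X_0$. Every marginal is $F_0$. We use $m$ independent blocks, which is possible because $m(q+1)\le p$.

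*The Gaussian maximum.* The coordinates numbered $0$ have Gaussian maximum $T^{(m)}$. For a cell $[s,s+h]$ with midpoint $t$, the variables
$$\mathbf 1\{X_j\le t\}-\tfrac12\mathbf 1\{X_0\le s\}-\tfrac12\mathbf 1\{X_0\le s+h\},\qquad1\le j\le q,$$
are centered given $X_0$, uncorrelated, and of variance $h/4$. Hence
$$\mathcal B_j(t)=\tfrac12\{\mathcal B_0(s)+\mathcal B_0(s+h)\}+\tfrac12h^{1/2}N_j,$$
where the $N_j$ are i.i.d. standard normal and independent of all bridges numbered $0$.

Select the block in which $T^{(m)}$ is attained and the cell nearest to the maximizer. Moving to this cell changes $\mathcal B_0$ by at most $C\{\ell\log(nm)\}^{1/2}\le C(\delta h\lambda)^{1/2}$ whp. With probability at least $1-1/n$, some $N_j$ has the required sign and size at least $(\log q)^{1/2}\ge\lambda^{1/2}/2$. For small $\delta$, therefore,
$$T\ge T^{(m)}+2\Delta\quad\text{whp}. \tag{B.3}$$

*The SGD maximum.* Within a block, let $D_k=Y_{j,k}(\tau)-Y_{0,k}(\tau)$. By (A.5) and the linearity of $F_0$, for $k\ge k_0$ both remainders $\rho_k$ vanish, and $\mu_k=-D_k$ in Lemma A.1. Let $\iota_k$ indicate that $Y_{0,k}$ is within distance $h$ of a cell. Then
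$$v_k\le c_f|D_k|+4a\gamma_k+h\iota_k .$$
Indeed, replacing $Y_{j,k}$ by $Y_{0,k}$ in the score costs at most $c_f|D_k|$ in conditional $L^1$ norm. Replacing $X_j$ by $X_0$ then matters only if $X_0$ falls in a cell that meets $[Y_{0,k}-a\gamma_k,Y_{0,k}+a\gamma_k]$. This has probability at most $4a\gamma_k$ if $a\gamma_k>h$, and at most $h\iota_k$ otherwise.

Lemma A.1, together with $c_f\gamma_k|D_k|\le D_k^2/4+C\gamma_k^2$, gives $\sum'D_k^2\lesssim L+hn^{1-\beta}$. Since $L\le2\lambda\le2\delta_0^2n^{1-\beta}$, this is $O(\delta^8n^{1-\beta})$ when $\delta_0\le\delta^4$. Hence $\sum'|D_k|\lesssim\delta^2nh$.

All but at most one of the enlarged cells are at distance at least $\ell/3$ from $Q(\tau)=\tau$. By (A.7), they receive $O(n^{1-\beta}/\ell^2)=O(\delta^2n)$ visits after time $k_0$. By Lemma B.2, so does the remaining one. Thus $\sum_{k\le n}v_k\lesssim\delta^2nh$.

By (A.8) and Freedman's inequality, $|W_j(\tau)-W_0(\tau)|\le C\delta(h\lambda)^{1/2}$ whp. Let $T_n^0$ be the statistic formed from the coordinates numbered $0$. For small $\delta$, we conclude that $T_n\le T_n^0+\Delta$ whp.

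*Comparison.* Apply the definition of $\mathsf K^*$ to both $T_n^0$ and $T_n$, and then use (B.3):
$$\mathbb P(T^{(m)}\le u_m)-\mathsf K^*\le\mathbb P(T_n\le u_m+\Delta)+C/n\le\mathbb P(T^{(m)}\le u_m-\Delta)+\mathsf K^*+2C/n .$$
By Lemma B.1(ii),
$$2\mathsf K^*\ge c\min\{1,\Delta\log^{1/2}(em)\}-2C/n\gtrsim\lambda n^{-\beta/4}.$$

**Combining the claims.** Suppose $\beta\ne2/3$ or $p\ge n^{C_0}$. If $R_{n,p}>\delta_0$, replace $p$ by the largest $p'$ with $R_{n,p'}\le\delta_0$. For large $n$ we have $p'\ge n^{C_0}$ and $R_{n,p'}\ge\delta_0/2$. So we may assume $R_{n,p}\le\delta_0$.

If $n^{-r}\ge C_1\omega$, then $R_{n,p}\le2\lambda^{1/2}n^{-r}$ and Claim 1 applies. Otherwise $L>C_1^{-2}n^{\beta/2-2r}$, which forces $p\ge n^{C_0}$ also when $\beta\ne2/3$. Then $L\le2\lambda$, so $R_{n,p}\lesssim\lambda n^{-\beta/4}$ and Claim 2 applies.

**The remaining case.** Let $\beta=2/3$, so that $\epsilon^{1/2}=n^{-1/6}$. Take one pair $(X,2X)$ with $X\sim F_0$, and let $S_j=\sup_\tau|W_j(\tau)|$ for $j=1,2$. In the exact expansion preceding (A.8), separate the terms with $k>n-n^\beta$. By (A.5) and Freedman's inequality, uniformly on $\mathcal T$,
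$$\epsilon^{-1/2}W_j=A_j+\Xi_j+o_{\mathbb P}(1),\qquad\Xi_j=n^{-\beta/2}\sum_{n-n^\beta<k\le n}w_k(d_j)\xi^\diamond_{k+1},$$
where $(A_1,A_2)$ is independent of $(\Xi_1,\Xi_2)$.

The weighted empirical processes $(\Xi_1,\Xi_2)$ converge weakly to $(c_1B,c_2B+c_3B')$ with independent bridges $B,B'$ (Shorack and Wellner, 1986, Chapter 3). We have $c_3>0$, because the limiting weights $1-e^{-c_\gamma x}$ and $1-e^{-c_\gamma x/2}$ are linearly independent on $[0,1]$. By Skorokhod's representation, we may replace $(\Xi_1,\Xi_2)$ by this limit at cost $o_{\mathbb P}(1)$.

Condition on $(A_1,A_2,B)$, which fixes the first supremum. Replace $B'$ by a step function on $\lceil t^{-3}\rceil$ equal intervals. The error is at most $t$ with probability tending to one as $t\to0$. The second supremum is now a maximum of $O(t^{-3})$ Gaussian variables with arbitrary means and variances bounded below. By Nazarov's inequality (Chernozhukov, Chetverikov and Kato, 2017, Lemma A.1), it lies in any given interval of length $O(t)$ with probability $O(t\log^{1/2}(1/t))$.

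By Theorem 4.1, $S_1\vee S_2$ is tight. So for a small fixed $t$ and large $n$, with probability at least $1/2$ we have both $|S_1-S_2|>t\epsilon^{1/2}$ and $S_1\vee S_2\le C$. Averaging over $u\in[0,C]$, we find $u$ such that
$$c\epsilon^{1/2}\le\mathbb P(S_1\wedge S_2\le u<S_1\vee S_2)=\mathbb P(S_1\le u)+\mathbb P(S_2\le u)-2\mathbb P(S_1\vee S_2\le u).$$
All three statistics on the right have the Gaussian counterpart $T^{(1)}$. The right side is therefore at most $4\mathsf K^*$. ∎

## C Proof of Theorem 5.1

If $\lambda^{1/2}\Delta_n\le1$ and $n$ is large, then (3.1) holds, because $\beta/4\ge1/6$. By Lemma B.1(i), it suffices to construct the coupling. We do this for each coordinate separately, using independent randomness. The construction combines a dyadic scheme, as in Komlós, Major and Tusnády (1975), with Skorokhod embedding, which Kiefer (1972) applied to the empirical process.

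### C.1 The predictable sampling law

Put $H_k(\tau)=F(Y_k(\tau))$ on $[\tau_0,\tau_1]$, and extend it linearly to $H_k(0)=0$ and $H_k(1)=1$. By monotonicity, $H_k$ is a continuous distribution function. For $I=(s,t]$, write $H_k(I)=H_k(t)-H_k(s)$ and $\delta_k(I)=H_k(I)-|I|$. Let $h\asymp Ln^{-1/2}$ be a negative power of two. We claim that whp, for all dyadic $I$ with $|I|\ge h$,
$$\sum_{k\le n}\delta_k(I)^2\lesssim|I|n^{1-\beta}+L^2,\qquad\max_{m\le n}\Big|\sum_{k\le m}\delta_k(I)\Big|\lesssim(nL)^{1/2}. \tag{C.1}$$
The terms with $k<k_0$ are harmless, since $k_0\lesssim\min\{L^2,n^{1/4}\}$.

For the first bound, split $I$ at $\tau_0$ and $\tau_1$. On an outer piece, $|\delta_k(I)|\lesssim|I|(|e_k(\tau_0)|+|e_k(\tau_1)|)$, so (A.7) applies. For $I=(s,t]\subset[\tau_0,\tau_1]$, use Lemma A.1 with $D_k=e_k(t)-e_k(s)$. By (A.1), (A.2) and (A.5),
$$\mu_k=-d(t)D_k+O\big(|I||e_k(s)|+L\gamma_k\big).$$
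The squares of the error terms sum to $O(|I|n^{1-\beta}+L^2)$. By monotonicity, $|I|-\zeta_{k+1}\in[0,1]$, so $v_k\le2|I|+|\mu_k|$. Lemma A.1 and Young's inequality now bound $\sum'D_k^2$, and hence $\sum'\mu_k^2$, by $C(|I|n^{1-\beta}+L^2)$. It remains to note that $\delta_k(I)=-\mu_k+O(\gamma_k)$.

For the second bound, write
$$H_k(\tau)-\tau=\xi_{k+1}-\gamma_k^{-1}(e_{k+1}-e_k)+O(\gamma_k),\qquad\tau\in[\tau_0,\tau_1].$$
Apply Azuma's inequality to the first term, and summation by parts with (A.5) to the second. Other values of $\tau$ follow by linearity.

### C.2 The embedding

Call the dyadic intervals of length $h$ *leaves*. For a longer dyadic interval $I$ with left and right halves $I_0,I_1$, put $q_k=q_k(I)=H_k(I_0)/H_k(I)$, with $0/0=1/2$. Then
$$H_k(I)(q_k-\tfrac12)^2\lesssim\{\delta_k(I_0)^2+\delta_k(I_1)^2\}/|I| .$$
If $H_k(I)\ge|I|/2$, this follows from $H_k(I)(2q_k-1)=\delta_k(I_0)-\delta_k(I_1)$. Otherwise the left side is at most $|I|/8$, while $|\delta_k(I_0)|+|\delta_k(I_1)|\ge|I|/2$. By (C.1), whp,
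$$\sum_{k\le n}H_k(I)(q_k-\tfrac12)^2\lesssim Ln^{1/2}. \tag{C.2}$$

Attach an independent Brownian motion $\mathbb W_I$ to every dyadic interval. At step $k$, start from $I=(0,1]$. Run $\mathbb W_I$ from where it last stopped until its increment hits $1-q_k$ or $-q_k$. Move to $I_0$ in the first case, which has probability $q_k$, and to $I_1$ in the second. Continue until a leaf $(s,t]$ is reached. Draw $U_{k+1}$ uniformly from $(H_k(s),H_k(t)]$ and set $X_{k+1}=F^{-1}(U_{k+1})$.

By the strong Markov property, each leaf $I$ is reached with conditional probability $H_k(I)$. So $U_{k+1}$ is uniform and independent of the past, and the data have the required law.

Let $\chi_k(I)$ indicate that $I$ is visited at step $k$. Let $\Theta_I(m)$ be the total time for which $\mathbb W_I$ has run after $m$ steps. Then
$$\mathbb W_I(\Theta_I(m))=\sum_{k\le m}\{\chi_k(I_0)-q_k\chi_k(I)\}.$$
The increments of $\Theta_I$ have conditional mean $H_k(I)\{\frac14-(q_k-\frac12)^2\}$. They have uniformly exponential tails, being dominated by exit times from $[-1,1]$. The martingale Bernstein inequality, (C.1) and (C.2) give $|\Theta_I(m)-m|I|/4|\lesssim Ln^{1/2}$ whp. By the maximal inequality for Brownian motion, whp,
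$$|\mathbb W_I(\Theta_I(m))-\mathbb W_I(m|I|/4)|\lesssim Ln^{1/4}. \tag{C.3}$$

### C.3 Approximation of the scores

Let $\mathsf t_I$ be the tent function of height one on $I$, and define
$$S_m(\tau)=\sum_{k\le m}\big(\mathbf 1\{U_{k+1}\le H_k(\tau)\}-H_k(\tau)\big),\qquad\mathbb K_m(\tau)=\sum_I\mathbb W_I(m|I|/4)\,\mathsf t_I(\tau).$$
By Lévy's construction, the processes $\mathbb K_k-\mathbb K_{k-1}$ are independent Brownian bridges. For $|I|>h$, the coefficient of $\mathsf t_I$ in $S_m$ is its midpoint value minus the average of its endpoint values. This coefficient equals
$$\mathbb W_I(\Theta_I(m))+\sum_{k\le m}(q_k-\tfrac12)\{\chi_k(I)-H_k(I)\}.$$
The last sum is $O(Ln^{1/4})$ whp by (C.2) and Freedman's inequality.

At an endpoint of a leaf, only $O(\log n)$ tents are nonzero, and all of them have $|I|>h$. For $\tau$ in a leaf $(s,t]$, the martingale $S_m(\tau)-S_m(s)$ has predictable variance $O(Ln^{1/2})$ by (C.1). The variance of $\mathbb K_m(\tau)-\mathbb K_m(s)$ obeys the same bound. Together with (C.3), this yields, whp,
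$$\max_{m\le n}\max_{\tau\in\mathcal T}|S_m(\tau)-\mathbb K_m(\tau)|\lesssim Ln^{1/4}\log n .$$

Put $\mathcal B^w=-n^{-1/2}\sum_kw_k(\mathbb K_k-\mathbb K_{k-1})$. The martingale difference $\xi_{k+1}+S_k-S_{k-1}$ has conditional variance $O(\gamma_k)$. Apply Freedman's inequality to it, and sum $w_k$ against the increments of $S-\mathbb K$ by parts, using Lemma A.2. Since $3\beta/8\ge1/4$, (A.8) gives, whp,
$$\|W-\mathcal B^w\|\lesssim n^{1/2-\beta}+L(\log n)^2n^{-1/4}. \tag{C.4}$$

### C.4 Removing the weights

Let $\Sigma$ and $\Sigma^w$ be the covariance matrices on $\mathcal T$ of a Brownian bridge and of $\mathcal B^w$. For $x\in\mathbb R^{\mathcal T}$,
$$|x|_\Sigma:=(x^\top\Sigma x)^{1/2}=\sup\Big\{\sum_\tau x(\tau)\psi(\tau):\ \psi(0)=\psi(1)=0,\ \int_0^1\psi'^2\le1\Big\}.$$
Let $\varphi_k=w_k(d(\cdot))-1$, extended by constants to $[0,1]$. Its supremum and Lipschitz constant are $O(b_k)$. The product rule applied to $\varphi_k\psi$ gives $|\varphi_kx|_\Sigma\lesssim b_k|x|_\Sigma$. Therefore
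$$x^\top\Sigma^wx=n^{-1}\sum_{k\le n}|x+\varphi_kx|_\Sigma^2=\{1+O(\epsilon)\}|x|_\Sigma^2 .$$

So $A=(\Sigma^{-1/2}\Sigma^w\Sigma^{-1/2})^{1/2}$ is within $O(\epsilon)$ of the identity in operator norm. The vector $\mathcal B=\Sigma^{1/2}A^{-1}\Sigma^{-1/2}\mathcal B^w$ is Gaussian with covariance $\Sigma$, and each coordinate of $\mathcal B^w-\mathcal B$ has standard deviation $O(\epsilon)$. Hence $\|\mathcal B^w-\mathcal B\|\lesssim L^{1/2}\epsilon$ whp.

Extend $\mathcal B$ to a Brownian bridge on $[0,1]$ using its conditional law given the grid values. Combining the last bound with (C.4) and the continuity estimates preceding (A.4) proves the theorem. ∎
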